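\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\s}{\mathbf{s}}
\newcommand{\so}{\mathbf{s}_{obs}}
\newcommand{\Kt}{\tilde K}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bias and Variance in Approximate Bayesian Computation: a Change-of-Variables Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian Computation estimates a posterior density by smoothing simulated parameter values, often after a regression adjustment. Blum (2010) gave the asymptotic bias and variance of the estimators with no adjustment, linear adjustment and quadratic adjustment. We give a short, self-contained proof that treats the three together. The normal equations yield an exact formula for the conditional density of any two adjusted values. One Taylor expansion of this formula disposes of both the random denominator and the estimated regression coefficients, and a second gives all the bias constants. The kernels need not be continuous, and the bandwidth matrix is arbitrary. Three examples show that the original statement fails if its hypotheses are read literally, so we make the missing regularity conditions explicit. The estimators and the constants are unchanged.
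\end{abstract}

\section{Introduction}

Let $\theta$ be a real coordinate of the parameter of a Bayesian model, and let $\so\in\mathbb R^d$ be the observed value of a vector of summary statistics. Approximate Bayesian Computation (ABC) targets the partial posterior density $g(\theta|\so)$ without evaluating a likelihood. Its input is a sample of independent pairs $(\theta_i,\s_i)$, $i=1,\dots,n$, simulated from the prior and the model. Their joint density is $g(\theta|\s)p(\s)$, where $p$ is the marginal density of the summaries. Pritchard et al.\ (1999) kept the $\theta_i$ for which $\s_i$ is close to $\so$. Beaumont, Zhang and Balding (2002) added smooth weights and a linear adjustment, and Blum (2010) added a quadratic adjustment.

The main theorem of Blum (2010) gives the bias and variance of the three resulting estimators. Its proof linearizes a ratio and then inserts seven moment expansions, whose derivation is left to a supplement. The delicate point is that each adjusted value depends on the whole sample, so the numerator of the ratio is not a sum of independent terms.

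We know of no other proof, and the survey of Blum (2017) refers back to this one. Barber, Voss and Webster (2015) and Biau, C\'erou and Guyader (2015) study ABC without adjustment. Li and Fearnhead (2018) study adjustment as the size of the observed data set grows. Outside ABC, mean-adjusted conditional density estimators go back to Hyndman, Bashtannyk and Grunwald (1996) and Hansen (2004). Estimated residuals are commonly handled by expanding the smoothing kernel around the true residuals. In the related problem treated by Samb (2010), this takes three derivatives of the kernel, six moments and extra bandwidth conditions.

We change variables instead, so that the estimation error appears in the argument of $g$ rather than in that of the kernel. The ingredients have precedents. The algebra is a variant of the case-deletion identities of regression diagnostics (Cook and Weisberg 1982). Approximations to order $1/n$ of the moments and the law of a residual are due to Cox and Snell (1968) and Loynes (1969). We center the fit at the population least-squares coefficient, as do Li and Fearnhead (2018), and we average by the delta method for moments (Cram\'er 1946).

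Section 2 defines the estimators, and Section 3 states the theorem. Section 4 shows why the original hypotheses must be completed; it is not used in the proof. The hypotheses and the entire proof are in the Appendix.

\section{Parameter inference in ABC}

\subsection{Smooth rejection}

Let $K$ and $\Kt$ be probability densities on $\mathbb R^d$ and $\mathbb R$. For a non-singular matrix $B$ and a number $b'>0$, both deterministic, put $K_B(\s)=|B|^{-1}K(B^{-1}\s)$ and $\Kt_{b'}(t)=\Kt(t/b')/b'$, where $|B|=|\det B|$. The estimator without adjustment (Rosenblatt 1969) is
\begin{equation}\label{eq:est}
\hat g_0(\theta|\so)=\frac{\sum_{i=1}^n K_B(\s_i-\so)\,\Kt_{b'}(\theta_i-\theta)}{\sum_{i=1}^n K_B(\s_i-\so)}.
\end{equation}

\subsection{Regression adjustment}

For $j=0,1,2$, let $\hat m_j$ minimize $\sum_i K_B(\s_i-\so)\{\theta_i-\hat m_j(\s_i)\}^2$ among polynomials of degree at most $j$. The estimator $\hat g_j$ is (\ref{eq:est}) computed from the adjusted values
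\[
\theta_i^*=\theta_i-\hat m_j(\s_i)+\hat m_j(\so).
\]
The case $j=1$ is linear adjustment, $j=2$ is quadratic adjustment, and $j=0$ gives back (\ref{eq:est}). If the minimizer is not unique, any measurable choice will do. If all the weights vanish, we set $\hat g_j=0$.

\section{Asymptotic bias and variance in ABC}

\subsection{Main theorem}

Let $m(\s)=E[\theta_1|\s_1=\s]$. Let $h(e|\s)=g(e+m(\s)|\s)$ be the conditional density of the residual, and put $\epsilon=\theta-m(\so)$. Subscripts on $p,g,h,m$ denote derivatives. When arguments are omitted, these functions are evaluated at $\so$, $(\theta|\so)$ or $(\epsilon|\so)$. The kernels have covariances $\mu_2(K)I_d$ and $\mu_2(\Kt)$, and we write $R(K)=\int K^2$ and $R(\Kt)=\int\Kt^2$.

\begin{theorem}\label{th:main}
Let $j\in\{0,1,2\}$, let $B=bD$ with $D$ a fixed non-singular diagonal matrix, and assume (A1)--(A6) of Appendix A. Then
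\begin{equation}\label{eq:bias}
E[\hat g_j(\theta|\so)]-g(\theta|\so)=C_1b'^2+C_{2,j}b^2+o(b^2+b'^2)+O\Big(\frac1{n|B|}\Big).
\end{equation}
Under the tail condition (A7), which is automatic for compactly supported kernels,
\begin{equation}\label{eq:var}
\Var[\hat g_j(\theta|\so)]=\frac{C_3+o(1)}{nb^db'}.
\end{equation}
Under the fourth-order condition (A8), the term $o(b^2+b'^2)$ in (\ref{eq:bias}) is $O((b^2+b'^2)^2)$. The constants are
\begin{align*}
C_1&=\frac{\mu_2(\Kt)g_{\theta\theta}}2,\qquad C_3=\frac{R(K)R(\Kt)\,g}{|D|\,p},\\
C_{2,0}&=\mu_2(K)\Big(\frac{g_\s^\top D^2p_\s}{p}+\frac{\tr(D^2g_{\s\s})}2\Big),\\
C_{2,1}&=\mu_2(K)\Big(\frac{h_\s^\top D^2p_\s}{p}+\frac{\tr(D^2h_{\s\s})}2-\frac{h_\epsilon\tr(D^2m_{\s\s})}2\Big),\\
C_{2,2}&=\mu_2(K)\Big(\frac{h_\s^\top D^2p_\s}{p}+\frac{\tr(D^2h_{\s\s})}2\Big).
\end{align*}
\end{theorem}

\paragraph{Remark 1. Relation to the original statement}
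Blum (2010) asserts (\ref{eq:var}), and (\ref{eq:bias}) with the fourth-order remainder, under (A1)--(A5) alone. He writes $O_P$ and $o_P$, which reduce to $O$ and $o$ because the moments are not random. That literal statement is false. Examples 1, 2 and 3 show that none of (A8), (A6) and (A7), respectively, can simply be deleted. We do not claim that each clause of these conditions is the weakest possible.

\paragraph{Remark 2. The usual kernels}
Suppose that both kernels are bounded and compactly supported, like the uniform and Epanechnikov kernels, and that $p(\so)>0$, as the constants require. Then (\ref{eq:bias}) and (\ref{eq:var}) need only one addition to (A1)--(A5): the density $g(\cdot|\s)$ and, for $j\ge1$, its variance are bounded for $\s$ near $\so$. The whole original range of bandwidths is covered. In particular, $b'$ may be much smaller than the error $(n|B|)^{-1/2}$ of the regression fit.

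\subsection{Comparison with the original proof}

Let $G$ be the value that the estimator would take with infinitely many simulations and the same bandwidths. The proof shows that one or two adjusted values behave, up to $O(1/(n|B|))$ and a kernel tail term, as if the denominator and the regression coefficients had their population values. The mean of $\hat g_j$ is therefore close to $G$. In its second moment, the off-diagonal terms give $G^2$ and the diagonal terms give (\ref{eq:var}).

This removes the separate expansions of the denominator, of the three numerators, of their variances and of their covariances. The three constants $C_{2,j}$ come from a single formula, and no result on local polynomial regression is quoted. Beyond calculus and linear algebra, the only tool is Bernstein's inequality. This comparison is with the argument laid out in the article of Blum (2010); we have not seen its supplement.

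\section{Examples}

In all three examples $d=1$, $D=1$, $\so=0$, the $\s_i$ are uniform on $[-2,2]$, and (A1)--(A5) hold. We write $N=nb$, and $c$ denotes positive constants.

\subsection{Example 1: Two derivatives do not give a fourth-order remainder}

Take both kernels uniform on $[-1,1]$, and $\theta=0$. Let $\theta_i$ be independent of $\s_i$, with a bounded density equal to $c+|t|^{5/2}$ near $0$. Then $C_1=C_{2,0}=0$. Given the $\s_i$, the bias of $\hat g_0$ is exactly $\frac27b'^{5/2}$ unless all weights vanish, which has probability at most $e^{-N/2}$. For $b=b'=n^{-1/6}$, the original statement would make the bias $O(b'^4)$.

\subsection{Example 2: A conditional mean is not enough for adjustment}

Keep this setting, but give $\theta_i$ the characteristic function $\exp(-|\omega|^{3/2})$. Then $m=0$, and $g$ is smooth and maximal at $0$. Put $u_i=\s_i/b$, and let sums and averages run over the simulations with $|u_i|\le1$. Linear adjustment gives
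\[
\theta_i^*=\theta_i-u_i\sum_k l_k\theta_k,\qquad l_k=\frac{u_k-\bar u}{\sum_i(u_i-\bar u)^2}.
\]
On the event $A$ of Appendix B, the number of these simulations and $\sum_i(u_i-\bar u)^2$ are both of exact order $N$. Hence $\max_k|l_k|=O(1/N)$ and $\sum_kl_k^2\asymp1/N$, so that $\sum_k|l_k|^{3/2}\asymp N^{-1/2}$. Moreover, the average of $|u_i|^{3/2}$ is bounded away from zero.

Given the summaries, $\theta_i^*$ has the law of $\sigma_i\theta_1$, where
\[
\sigma_i^{3/2}=1+|u_i|^{3/2}\sum_k|l_k|^{3/2}+O(1/N).
\]
Its density is at most $g(0)/\sigma_i$, so the conditional bias of $\hat g_1$ on $A$ is at most $-cN^{-1/2}$. The complement of $A$ contributes $O(1/N)$ by (\ref{eq:bad}), which uses no moment of $\theta_i$. For $b=b'=n^{-1/3}$, the bias is thus at most $-cn^{-1/3}$, whereas (\ref{eq:bias}) would make it $O(n^{-2/3})$.

\subsection{Example 3: Kernel tails can dominate the variance}

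Take Gaussian kernels and $\theta=-1$. Let $\theta_i$ be standard normal if $\s_i\le1$, and uniform on $[-1,1]$ if $\s_i>1$. Then $m=0$ and (A6) holds. First keep $b$ and $b'$ fixed, and let $\hat\gamma$ be the fitted slope. By Taylor's formula and the law of large numbers,
\[
\hat g_1=\hat g_0+\lambda\hat\gamma+o_P(n^{-1/2}),\qquad
\lambda=-\frac{E[K_b(\s_1)\,\s_1\,(\Kt_{b'})'(\theta_1+1)]}{E[K_b(\s_1)]}.
\]
The conditional mean of $-(\Kt_{b'})'(\theta_1+1)$ is $\{\Kt_{b'}(0)-\Kt_{b'}(2)\}/2$ for $\s_1>1$, and it is bounded in $b'$ for $\s_1\le1$. Hence $\lambda\sim c/b'$ as $b'\to0$ with $b$ fixed.

The pair $(\hat g_0,\hat\gamma)$ is asymptotically normal at rate $\sqrt n$. Its first asymptotic variance is $O(1/b')$, and its second is positive and free of $b'$. Fatou's lemma gives $\liminf_n n\Var[\hat g_1]\ge c/b'^2$ for small $b'$, with $c$ depending on $b$. For $b=1/k$ we can therefore choose $b'<1/k$ and $n_k>n_{k-1}$ such that $nbb'\ge k$ and $nbb'\Var[\hat g_1]\ge k$ for all $n\ge n_k$. Using these bandwidths for $n_k\le n<n_{k+1}$ satisfies (A5) and violates (\ref{eq:var}).

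\section{Conclusion}

Regression adjustment makes the simulations dependent, but a mean and a variance involve only two of them at a time. For two simulations, the adjustment is an affine change of variables with an explicit inverse. This reduces the theorem of Blum (2010), for all three estimators, to one stochastic and one deterministic Taylor expansion.

\appendix
\begin{center}APPENDIX\end{center}

\section{Hypotheses of Theorem 1}

Let $U$ and $V$ be independent, with densities $K$ and $\Kt$. Norms are Euclidean, so that $\|B\|^2=\tr(B^\top B)$. The first five conditions are those of Blum (2010).

\begin{itemize}
\item[\bf A1)] $E[U]=0$ and $E[UU^\top]=\mu_2(K)I_d$, with $\mu_2(K)$ finite and non-zero.
\item[\bf A2)] $\Kt$ is symmetric and $\mu_2(\Kt)=E[V^2]<\infty$.
\item[\bf A3)] $\so$ is interior to the support of $p$, and $p$ has continuous second derivatives at $\so$.
\item[\bf A4)] $\theta$ belongs to the support of $g(\cdot|\so)$, and $g$ has continuous second derivatives at $(\theta,\so)$. Near $\so$, $m$ is finite and twice continuously differentiable.
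\item[\bf A5)] $\|B\|\to0$, $b'\to0$ and $n|B|b'\to\infty$.
\end{itemize}

In the remaining conditions, $\mathcal S$ is some neighborhood of $\so$ if $K$ has compact support, and $\mathcal S=\mathbb R^d$ otherwise.

\begin{itemize}
\item[\bf A6)] $p(\so)>0$, and $p(\s)$ and $g(t|\s)$ are bounded for $(t,\s)\in\mathbb R\times\mathcal S$. The kernel $\Kt$ is bounded, and $K(u)(1+\|u\|^{2j})$ is bounded and integrable. If $j\ge1$, then $E[\theta_1^2|\s_1=\s]\le C(1+\|\s\|^{2j})$ on $\mathcal S$.
\item[\bf A7)] (For the variance only.) At least one of the following holds:
(i) $j=0$;
(ii) $g_\theta$ and $g_{\theta\theta}$ exist and are bounded on $\mathbb R\times\mathcal S$;
(iii) $P(\|B\|\|U\|+b'|V|>\eta)=o(1/(n|B|b'))$ for every $\eta>0$.
\item[\bf A8)] (For the fourth-order remainder only.) $K$ is even, $E\|U\|^{4+2j}+E[V^4]<\infty$, and $p,g,m$ have four continuous derivatives near the points in (A3) and (A4).
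\end{itemize}

Condition (A7)(iii) always holds for compactly supported kernels. It holds for Gaussian kernels as soon as $\|B\|+b'=o((\log n)^{-1/2})$.

\section{Proof of Theorem 1}

We fix $j$, take $\so=0$, and allow any non-singular $B$. Put
\[
N=n|B|,\qquad \rho^2=\|B\|^2+b'^2 .
\]
Throughout, $n$ is large, so that $1/b'\le N\le n$ and only summaries in $\mathcal S$ receive weight. All bounds in $\s$ are meant on $\mathcal S$. Constants depend only on the model and the kernels.

Let $x(u)$ be the vector of monomials of degree at most $j$ in $u\in\mathbb R^d$, starting with $1$, and let $z(u)=x(u)-x(0)$. By (A6), $K\|x\|^2$ is bounded and integrable. Write $K_i,x_i,z_i$ for the values of $K,x,z$ at $u_i=B^{-1}\s_i$. The fit is $\hat m_j(Bu)=x(u)^\top\hat\beta$, and
\begin{equation}\label{eq:normal}
\sum_iK_ix_i(\theta_i-x_i^\top\hat\beta)=0,\qquad
\theta_i^*=\theta_i-z_i^\top\hat\beta,\qquad
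\hat g_j=\frac1{N\hat p}\sum_iK_i\Kt_{b'}(\theta_i^*-\theta),
\end{equation}
where $\hat p$ is the upper left entry of $\hat M=N^{-1}\sum_iK_ix_ix_i^\top$. Since $u_i$ has density $|B|p(Bu)$,
\begin{equation}\label{eq:scale}
\frac nN\,E[K_i\,\phi(u_i)]=E[p(BU)\phi(U)]
\end{equation}
whenever either side is defined. The population versions of $\hat p$, $\hat M$, $\hat\beta$ and $\hat g_j$ are therefore
\begin{gather*}
\bar p=E[p(BU)],\qquad M=E[p(BU)x(U)x(U)^\top],\qquad \beta=M^{-1}E[p(BU)m(BU)x(U)],\\
G=\bar p^{-1}E[p(BU)\,g(Y|BU)],\qquad\text{where } Y=\theta+b'V+z(U)^\top\beta .
\end{gather*}
By dominated convergence, $M\to M_0=p(0)E[x(U)x(U)^\top]$. This matrix is positive definite, because a non-zero polynomial vanishes only on a null set. When $j=0$ we have $z=0$; the vector $\beta$ and the vectors $\delta$ and $\xi$ below then play no role and are set to zero.

The first lemma is deterministic. Let $T$ be the Taylor polynomial of degree $j$ of $m-m(0)$ at $0$, and put
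\[
\psi(\s)=g(\theta+T(\s)|\s),\qquad
D_{2,j}=\mu_2(K)\Big(\frac{\psi_\s(0)^\top BB^\top p_\s(0)}{p(0)}+\frac{\tr(BB^\top\psi_{\s\s}(0))}2\Big).
\]

\begin{lemma}\label{lem:G}
$G=g(\theta|0)+C_1b'^2+D_{2,j}+o(\rho^2)$. Under (A8), the remainder is $O(\rho^4)$.
\end{lemma}

\begin{proof}
For $j\ge1$, the function $r=m-m(0)-T$ is $o(\|\s\|^j)$ at $0$ and, by (A6), $O(\|\s\|^j)$ everywhere. Least squares reproduces polynomials of degree at most $j$, so
\begin{equation}\label{eq:delta}
z(u)^\top\beta=T(Bu)+z(u)^\top\delta,\qquad \delta=M^{-1}E[p(BU)r(BU)x(U)]=o(\|B\|^j),
\end{equation}
the last step by dominated convergence. Hence $G-g(\theta|0)=\bar p^{-1}E[\Phi(W)]$, where
\[
\Phi(a,\s)=p(\s)\{g(\theta+a+T(\s)|\s)-g(\theta|0)\},\qquad W=(b'V+z(U)^\top\delta,\;BU).
\]
The function $\Phi$ is bounded, vanishes at $0$ and is twice differentiable there. Its second-order Taylor remainder is thus $o(\|w\|^2)$ at $0$ and $O(\|w\|^2)$ everywhere. Since $\|W\|/\rho$ is bounded by a fixed square-integrable variable, the remainder has expectation $o(\rho^2)$.

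We have $E[W]=0$ for $j\le1$, and $E[W]=o(\rho^2)$ for $j=2$ by (\ref{eq:delta}). Up to $o(\rho^2)$, the matrix $E[WW^\top]$ is block diagonal with blocks $\mu_2(\Kt)b'^2$ and $\mu_2(K)BB^\top$. The corresponding blocks of the Hessian of $\Phi$ at $0$ are $p\,g_{\theta\theta}$ and $p_\s\psi_\s^\top+\psi_\s p_\s^\top+p\,\psi_{\s\s}$. As $\bar p\to p(0)$, the expansion follows.

Under (A8), expand $p$, $pr$ and $\Phi$ to order three; the remainders are $O(\|\cdot\|^4)$ everywhere. This shows in turn that $M$, $\delta$ and $G$ are cubic polynomials in $(B,b')$ up to $O(\rho^4)$, for $b'$ of either sign. The substitution $(U,V)\to(-U,-V)$ shows that replacing $(B,b')$ by $(-B,-b')$ turns $z(u)^\top\beta$ into $z(-u)^\top\beta$ and leaves $G$ unchanged. So $G$ has no terms of degree three.
\end{proof}

Fix $\kappa\in(0,p(0)/2]$ such that all matrices in the closed ball of radius $2\kappa$ about $M_0$ are invertible, and let $A=\{\|\hat M-M_0\|\le\kappa\}$. This event depends only on the summaries.

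Bernstein's inequality states that a sum of independent centered variables, each bounded by $a$ in absolute value and with total variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2ay/3)\}$ (Boucheron, Lugosi and Massart 2013, Chapter 2). For the entries of $N(\hat M-M)$ we have $a=O(1)$ and $v=O(N)$, so $P(A^c)=O(e^{-cN})$ for some $c>0$. Since $0\le\hat g_j\le\sup\Kt/b'=O(N)$,
\begin{equation}\label{eq:bad}
E[(\hat g_j+\hat g_j^2)\one_{A^c}]=O(1/N).
\end{equation}

The next lemma is the change of variables. For $k\in\{1,2\}$ and $t\in\mathbb R^k$, put $y_i=t_i+z_i^\top\beta$ and
\[
\tilde M=\hat M-\frac1N\sum_{i\le k}K_ix_iz_i^\top,\qquad
\xi(t)=\frac1N\sum_{i\le k}K_ix_i(y_i-x_i^\top\beta)+\frac1N\sum_{i>k}K_ix_i(\theta_i-x_i^\top\beta).
\]
Note that $\tilde M=\hat M+O(1/N)$, so $\tilde M^{-1}$ is bounded on $A$. The upper left entry of $\tilde M$ is still $\hat p$.

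\begin{lemma}\label{lem:exact}
On $A$, given all the $\s_i$ and $\theta_{k+1},\dots,\theta_n$, the vector $\theta^*=(\theta_i^*)_{i\le k}$ has density
\[
f(t)=\frac{\det\hat M}{\det\tilde M}\;\prod_{i\le k}g\big(y_i+z_i^\top\tilde M^{-1}\xi(t)\,\big|\,\s_i\big).
\]
\end{lemma}

\begin{proof}
For $j=0$ there is nothing to prove. Otherwise, substitute $\theta_i=\theta_i^*+z_i^\top\hat\beta$ for $i\le k$ in the normal equations (\ref{eq:normal}). They become $\tilde M(\hat\beta-\beta)=\xi(\theta^*)$. Thus
\[
\theta_i=\theta_i^*+z_i^\top\beta+z_i^\top\tilde M^{-1}\xi(\theta^*),\qquad i\le k,
\]
which inverts the affine map $(\theta_i)_{i\le k}\mapsto\theta^*$. The Jacobian matrix of this inverse is $I_k+(N^{-1}z_i^\top\tilde M^{-1}x_lK_l)_{i,l\le k}$. By the identity $\det(I+PQ)=\det(I+QP)$, its determinant is $\det\hat M/\det\tilde M=1+O(1/N)$.
\end{proof}

We now average this density over the other simulations. Let $\Omega$ be a ball about $(\theta,0)$ such that $g_\theta$ and $g_{\theta\theta}$ are bounded on the concentric ball of twice the radius. In cases (i) and (ii) of (A7), let $\Omega$ be the whole space instead.

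\begin{lemma}\label{lem:avg}
For $k,q\in\{1,2\}$, uniformly in $t$ and $\s_1,\dots,\s_k$,
\[
E[\one_A\,\hat p^{-q}f(t)\,|\,\s_1,\dots,\s_k]=\bar p^{-q}\prod_{i\le k}g(y_i|\s_i)
+O\Big(\frac1N\prod_{i\le k}(1+t_i^2)\|x_i\|^2+\sum_{i\le k}\one_{(y_i,\s_i)\notin\Omega}\Big).
\]
\end{lemma}

\begin{proof}
The left side and the main term are bounded, so we may assume that every $(y_i,\s_i)$ lies in $\Omega$. Expectations below are conditional on $\s_1,\dots,\s_k$.

Let $Z=(\tilde M-M,\;\xi(t))$. The indices $i\le k$ contribute constants of size $O((1+\|t\|)/N)$ to $\tilde M$ and $\xi(t)$. The other indices contribute independent terms, with total mean $((1-k/n)M,\,0)$ by the definition of $\beta$. Their total variance is $O(N^{-1}\int K^2\|x\|^4)=O(1/N)$, by (\ref{eq:scale}), (A6) and the boundedness of $\beta$. Hence
\begin{equation}\label{eq:Z}
\|E[Z]\|+E\|Z\|^2=O\big((1+\|t\|^2)/N\big).
\end{equation}

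Consider $\Psi(c,a)=c^{-q}\prod_{i\le k}g(y_i+a_i|\s_i)$ for $c\ge p(0)/2$ and $a\in\mathbb R^k$; when $j=0$, keep $a=0$. This function is bounded, and its first two derivatives are bounded for $a$ in a fixed neighborhood of $0$. So it differs from its first-order Taylor polynomial at $(\bar p,0)$ by $O((c-\bar p)^2+\|a\|^2)$ everywhere.

On $A$, take $c=\hat p$ and $a_i=z_i^\top\tilde M^{-1}\xi(t)$. Then $c-\bar p$ is a coordinate of $Z$, while $a_i=O(\|x_i\|\|Z\|)$ and $a_i=z_i^\top M^{-1}\xi(t)+O(\|x_i\|\|Z\|^2)$. With $w=\prod_{i\le k}\|x_i\|^2\ge1$, Lemma \ref{lem:exact} gives
\[
\one_A\,\hat p^{-q}f(t)=\Psi(\bar p,0)+L(Z)+O(w\|Z\|^2+1/N),
\]
where $L$ is a non-random linear form of norm $O(w)$. This also holds outside $A$, because there $\|Z\|\ge\kappa/2$ and the error term absorbs the others. Take expectations and apply (\ref{eq:Z}).
\end{proof}

As in Blum (2010), we obtain Theorem \ref{th:main} from its version for a general bandwidth matrix.

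\begin{theorem}\label{th:general}
For non-singular $B$, under (A1)--(A6),
\[
E[\hat g_j]-g(\theta|0)=C_1b'^2+D_{2,j}+o(\rho^2)+O(1/N),
\]
and $o(\rho^2)$ can be replaced by $O(\rho^4)$ under (A8). Under (A1)--(A7),
\[
\Var[\hat g_j]=\frac1{Nb'}\Big(\frac{R(K)R(\Kt)g(\theta|0)}{p(0)}+o(1)\Big).
\]
\end{theorem}

\begin{proof}
Let $\tau=P((Y,BU)\notin\Omega)$. By (\ref{eq:delta}), $z(u)^\top\beta=O(\|B\|\|u\|)$ when $\|B\|\|u\|\le1$. So $\tau\le P(\|B\|\|U\|+b'|V|>\eta)$ for some fixed $\eta>0$. Thus $\tau=o(\rho^2)$ because $U$ and $V$ are square-integrable, $\tau=O(\rho^4)$ under (A8), and $\tau=o(1/(Nb'))$ under (A7).

Write $\hat g_j\one_A=N^{-1}\sum_iQ_i$, where the variables $Q_i=\one_A\,\hat p^{-1}K_i\Kt_{b'}(\theta_i^*-\theta)$ are exchangeable. Integrate Lemma \ref{lem:avg} against the kernels, setting $t_i=\theta+b'v_i$ and using (\ref{eq:scale}). Since $E[V^2]$ and $E\|x(U)\|^2$ are finite, the cases $k=q=1$ and $k=q=2$ give
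\[
\frac nNE[Q_1]=G+O(1/N+\tau),\qquad \frac{n^2}{N^2}E[Q_1Q_2]=G^2+O(1/N+\tau).
\]
The first equation, (\ref{eq:bad}) and Lemma \ref{lem:G} give the bias. Since $G$ is bounded and $1/n\le1/N$, the two equations and (\ref{eq:bad}) also give
\begin{align*}
\Var[\hat g_j]&=\frac n{N^2}E[Q_1^2]+\frac{n(n-1)}{N^2}E[Q_1Q_2]-\Big(\frac nNE[Q_1]\Big)^2+O(1/N)\\
&=\frac n{N^2}E[Q_1^2]+O(1/N+\tau).
\end{align*}
Finally, with $k=1$,
\[
\frac{nb'}{N}E[Q_1^2]=\iint K(u)^2\Kt(v)^2\,p(Bu)\,E[\one_A\,\hat p^{-2}f(\theta+b'v)\,|\,\s_1=Bu]\,du\,dv .
\]
The inner expectation is bounded, and by Lemma \ref{lem:avg} it tends to $g(\theta|0)/p(0)^2$ for each $(u,v)$. The integral therefore tends to $R(K)R(\Kt)g(\theta|0)/p(0)$.
\end{proof}

It remains to read off the constants. For $j=0$, $\psi=g(\theta|\cdot)$. For $j\ge1$, $\psi(\s)=h(\epsilon-r(\s)|\s)$, where $r=m-m(0)-T$ and its gradient vanish at $0$. Hence, at $0$,
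\[
\psi_\s=h_\s,\qquad \psi_{\s\s}=h_{\s\s}-h_\epsilon\,r_{\s\s},
\]
with $r_{\s\s}=m_{\s\s}$ for $j=1$ and $r_{\s\s}=0$ for $j=2$. So the $D_{2,j}$ are those of Theorem 2 of Blum (2010). For $B=bD$ we get $D_{2,j}=C_{2,j}b^2$ and $N=nb^d|D|$, which proves Theorem \ref{th:main}. \hfill$\square$

\paragraph{Remark 3. Signed or unbounded kernels}
The sign of $K$ and the boundedness of $\Kt$ served only to invert $M_0$ and to obtain (\ref{eq:bad}). Suppose instead that $K$ is signed with $M_0$ invertible, which (A1) ensures for $j\le1$, and that $R(\Kt)<\infty$. Read expectations over $U$ as integrals against $K$, and against $|K|$ in the moment bounds, tail bounds and error terms. The same proof then gives Theorem \ref{th:general} for $\hat g_j\one_A$, which equals $\hat g_j$ with probability $1-O(e^{-cN})$.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
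\item Barber, S., Voss, J., and Webster, M. (2015), ``The rate of convergence for approximate Bayesian computation,'' \emph{Electronic Journal of Statistics}, 9, 80--105.
\item Beaumont, M. A., Zhang, W., and Balding, D. J. (2002), ``Approximate Bayesian computation in population genetics,'' \emph{Genetics}, 162, 2025--2035.
\item Biau, G., C\'erou, F., and Guyader, A. (2015), ``New insights into approximate Bayesian computation,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 51, 376--403.
\item Blum, M. G. B. (2010), ``Approximate Bayesian computation: a nonparametric perspective,'' \emph{Journal of the American Statistical Association}, 105, 1178--1187; arXiv:0904.0635.
\item Blum, M. G. B. (2017), ``Regression approaches for approximate Bayesian computation,'' arXiv:1707.01254.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.
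\item Cook, R. D., and Weisberg, S. (1982), \emph{Residuals and Influence in Regression}, Chapman and Hall.
\item Cox, D. R., and Snell, E. J. (1968), ``A general definition of residuals,'' \emph{Journal of the Royal Statistical Society, Series B}, 30, 248--275.
\item Cram\'er, H. (1946), \emph{Mathematical Methods of Statistics}, Princeton University Press.
\item Hansen, B. E. (2004), ``Nonparametric conditional density estimation,'' working paper, University of Wisconsin.
\item Hyndman, R. J., Bashtannyk, D. M., and Grunwald, G. K. (1996), ``Estimating and visualizing conditional densities,'' \emph{Journal of Computational and Graphical Statistics}, 5, 315--336.
\item Li, W., and Fearnhead, P. (2018), ``Convergence of regression-adjusted approximate Bayesian computation,'' \emph{Biometrika}, 105, 301--318.
\item Loynes, R. M. (1969), ``On Cox and Snell's general definition of residuals,'' \emph{Journal of the Royal Statistical Society, Series B}, 31, 103--106.
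\item Pritchard, J. K., Seielstad, M. T., Perez-Lezaun, A., and Feldman, M. W. (1999), ``Population growth of human Y chromosomes: a study of Y chromosome microsatellites,'' \emph{Molecular Biology and Evolution}, 16, 1791--1798.
\item Rosenblatt, M. (1969), ``Conditional probability density and regression estimators,'' in \emph{Multivariate Analysis II}, Academic Press, 25--31.
\item Samb, R. (2010), ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals,'' arXiv:1010.0439.
\end{list}

\end{document}
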